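# When Is the Affinely Adjustable Robust Counterpart Exact? A Characterization for Box Uncertainty and Arbitrary Information Gaps

Claude

*Autonomous unpublished manuscript*

We study min-max problems with fixed recourse and box uncertainty whose cost is a sum of convex piecewise linear functions of given linear forms, the variables themselves included. Each decision observes an arbitrary prescribed subset of the uncertain parameters. We determine all coefficient matrices and information patterns for which the affinely adjustable robust counterpart (AARC), with affine decisions and affine bounds on the cost terms, attains the min-max value for every choice of costs and box. Apart from initial commitments, these systems are forests of two kinds of nodes that pass single numbers to one another, subject to explicit rules on who observes what. They can be recognized in polynomial time. On the same systems, additive decision rules minimize the worst-case mean cost when only finitely supported marginal distributions are known. We also identify exactly which information gaps preserve exactness in the flexible commitment model without cumulative order bounds.

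*Key words:* affinely adjustable robust optimization; flexible commitment contracts; information structure; series-parallel networks; min-max criterion

## 1. Introduction

Multiperiod problems in operations management are usually too large for dynamic programming. The AARC of Ben-Tal et al. (2004) avoids this difficulty by making every adjustable variable an affine function of the observed data. The result is a small linear program whose value bounds the true optimum from above.

Ben-Tal et al. (2005) applied the method to the retailer-supplier flexible commitment (RSFC) problem. The bound coincided with the optimum on all but 4 of 300 random data sets. Their formulation also allowed delayed or discarded demand information, and they proposed extending it to larger chains. This raises a structural question: which features of a model make the AARC exact?

We answer the question in the sense in which total unimodularity explains integrality in linear programming. We fix the coefficients of the model and the information available to each decision, and ask for exactness under all convex piecewise linear costs and all boxes. Theorem 1 gives a necessary and sufficient condition. Once the commitments are set aside, the model must be a forest of *mixers*, which combine quantities with consistent signs, and *splitters*, which divide one quantity among several uses. A decision must observe everything that feeds its splitter. It must observe nothing beyond the outputs that it affects.

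The information sets need not be nested, so the theorem covers decentralized chains that have no Bellman recursion in time. Its positive half also extends to a mean-cost criterion.

Two limits on the scope should be noted. First, a model outside the class may still be solved exactly for particular data, as the experiments just cited show. Second, the theorem concerns the AARC as a linear program, in which the variables that bound the cost terms are also affine. Outside the class, an affine ordering rule may be optimal even though this program overestimates its cost.

Section 2 reviews earlier work and formulates the problem. Section 3 states the main results, and §4 applies them to the RSFC model. Sections 5 and 6 give open questions and a summary. The main proofs are in the appendix.

## 2. The Exactness Problem

### 2.1. Literature Review

Bertsimas et al. (2010) proved that the AARC is exact for scalar systems with interval disturbances, bounded controls, linear control costs, and convex state costs. They also gave counterexamples for nearby models, including one with cumulative order constraints. Iancu et al. (2013) allowed convex control costs and thereby covered the RSFC model with full information and no cumulative bounds. Their sufficient conditions rest on supermodularity. Our Lemma 2 adapts their interpolation along a chain of scenarios and combines it with a monotonicity argument of the kind developed by Granot and Veinott (1985).

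For two-stage problems, sufficient conditions are known for simplices (Bertsimas and Goyal 2012), certain tree networks (Simchi-Levi et al. 2019), and several distributionally robust models (Long et al. 2024, Georghiou et al. 2025). Murthy and Padmanabhan (2026) treat multistage models with affine value functions. Gorissen and den Hertog (2013) examine the loss caused by bounding cost terms separately.

The closest characterization is due to Leclère (2026). He shows that two-stage affine recourse is exact for every affine right-hand side precisely when the uncertainty set is a simplex or a certain dual cone is simplicial. Because the coefficients of the uncertain parameters vary in that statement, it does not account for the inventory results above. We keep those coefficients fixed and allow any information pattern.

Decisions with different information are the subject of team theory, where linear rules are known to be optimal in quadratic settings (Radner 1962, Gattami et al. 2012). Brooks et al. (2022) obtain a forest condition for realizing ordered beliefs by signals. Their result helped suggest the form of ours but is not used in the proofs. We know of no earlier necessary and sufficient condition for the problem studied here.

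### 2.2. Model Formulation

The finite set $V$ of variables consists of *sources*, which are the uncertain parameters, and *decisions*. Each decision *sees* a prescribed set of sources. We are given finitely many nonzero linear forms $A_ev$, $e\in E$, called *rows*. They include a *unit row* $v_k$ for each $k\in V$. The matrix $A$ and the information pattern together form a *system*.

The *data* consist of a box $\mathcal U=\prod_s[d_s^{\min},d_s^{\max}]$, whose sides may be single points, and proper polyhedral convex functions $\varphi_e:\mathbb R\to\mathbb R\cup\{+\infty\}$. Infinite values express constraints. A *policy* is a map $v(d)$ in which $v_s(d)=d_s$ for each source, and each decision depends only on the sources it sees. We compare two problems.

**Min-Max Problem**

$$\mathrm{opt}=\inf_v\ \sup_{d\in\mathcal U}\ \sum_e\varphi_e(A_ev(d)).\tag{1}$$

**AARC**

$$\mathrm{aarc}=\inf_{v,\,f\ \text{affine}}\Big\{\max_{d\in\mathcal U}\sum_ef_e(d):\ f_e(d)\ge\varphi_e(A_ev(d))\ \ \forall e\in E,\ d\in\mathcal U\Big\}.\tag{2}$$

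Without loss, $f_e$ depends only on the sources on which its row depends, because we can minimize it over the others. Always $\mathrm{opt}\le\mathrm{aarc}$. The system is *exact* if equality holds for all data.

In the RSFC system, the sources are the demands $d_1,\dots,d_T$. The decisions are the commitments $w_t$, which see nothing, and the orders $q_t$. Besides the unit rows, there are rows $q_t-w_t$, rows $w_t-w_{t-1}$, and inventories $x_{t+1}=\sum_{\tau\le t}(q_\tau-d_\tau)$. Constants are absorbed in the costs. Cumulative order bounds add the rows $\sum_{\tau\le t}q_\tau$.

## 3. Systems for Which the AARC Is Exact

### 3.1. Tree Systems

A *layout* of a system is built as follows. Declare some decisions to be *commitments*. Delete their columns, and delete the rows that then vanish. Assign the remaining variables and rows to the nodes of a forest whose edges are oriented, placing each unit row with its variable. Label every arc with a linear form in the variables.

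The *inputs* of a node are its variables and incoming arcs. Its *outputs* are its rows and outgoing arcs. Each output must be a specified linear combination of the inputs. There are two kinds of nodes.

- A *mixer* has only sources as variables, possibly none. Its coefficient matrix can be made nonnegative by changing the signs of some inputs and outputs.
- A *splitter* has only decisions as variables, and it has exactly one incoming arc.

A variable *occurs* in a form if its coefficient is nonzero. The *upstream sources* of a splitter are those of its incoming arc. The upstream sources of an arc are the sources occurring in its form, together with the upstream sources of every splitter that has a decision occurring in that form. Removing an arc cuts its tree in two, and the part containing its head is its *head side*.

A vector $z$ *conforms* to $z'$ if $z_ez'_e>0$ whenever $z_e\ne0$. For a splitter, let $W$ be the space of output vectors attainable when the incoming arc has value 0. A *response* is an output vector attainable when it has value 1. A response is *minimal* if no nonzero vector of $W$ conforms to it. The splitter is *monotone* if no output is positive in one minimal response and negative in another. The standard example routes the incoming quantity through a series-parallel network and outputs the flows on the edges.

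**Definition.** A *tree system* is a system that has a layout with the following properties.

- **(T1)** Each decision of a splitter sees all upstream sources of that splitter. A splitter with two or more upstream sources is monotone.
- **(T2)** A decision that occurs in an outgoing arc of its splitter sees no source on the head side of that arc.
- **(T3)** A commitment that occurs in a row assigned to a tree sees no source of that tree.

### 3.2. Main Results

**Theorem 1.** *A system, as defined in §2.2, is exact if and only if it is a tree system.*

Sufficiency follows from a stronger statement. Call a function of $d$ *additive* if it is a constant plus a sum of functions of single coordinates.

**Theorem 2.** *Consider a tree system with polyhedral convex costs, and let $d$ range over a product $\Xi$ of finite sets. Suppose that the total cost of some policy is at most an additive function $g$ on $\Xi$. Then there are an additive policy $v$ and additive functions $f_e$ such that*

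$$f_e\ge\varphi_e(A_ev)\quad(e\in E),\qquad\sum_ef_e\le g\qquad\text{on }\Xi.\tag{3}$$

To deduce exactness, let $\Xi$ be the vertex set of $\mathcal U$, and let $g$ be any finite upper bound on the worst-case cost of a policy. Additive functions on the vertices are affine, and (3) extends to $\mathcal U$ by convexity.

**Proposition 1.** *For rational $A$, one can decide in polynomial time whether a system is exact and, if it is, construct a layout satisfying (T1)–(T3).*

## 4. Analysis of the RSFC Model

### 4.1. Information Gaps and Cumulative Bounds

**Corollary 1.** *Let each order $q_t$ see an arbitrary subset of $d_1,\dots,d_{t-1}$.*

*(a) Without cumulative rows, the RSFC system is exact if and only if each order sees either all earlier demands or none.*

*(b) With full information, adding one row $\sum_{\tau\le t}q_\tau$ or $q_t-q_{t-1}$, where $t\ge3$, destroys exactness.*

**Proof.** For sufficiency, take the $w_t$ and the orders that see nothing as commitments. Arrange the other orders and the demands along a path in time order, with the current stock on each arc. Each demand gives a mixer and each order a splitter. The distinct outputs of a splitter have responses $(q,1+q)$. These are minimal precisely when $-1\le q\le0$, so the splitter is monotone.

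For necessity, suppose that $q_t$ sees an earlier demand $d_\sigma$ but not another, $d_s$. Fix all other variables at zero. On the rows $x_t,x_{t+1}$, the columns of $d_\sigma$ and $q_t$ are independent. This contradicts Lemma 6(b) of the appendix for the branch $\{d_s\}$.

For (b), retain only $d_1,q_{t-1},d_{t-1},q_t$. The columns of $d_1$ and $q_{t-1}$ are independent on $x_{t+1}$ and the new row. The same lemma applies to the branch $\{d_{t-1},q_t\}$. □

**Numerical Example.** Let $d\in[-1,1]^2$, let $q$ see only $d_1$, and let the cost be $|d_1+d_2|+|d_1+d_2-q|$. The AARC value is 3, attained by $q=d_1$. The min-max value is 2, attained by $q=2d_1$. The better rule overreacts to the known demand, anticipating that an adversary will move the unreported demand in the same direction.

### 4.2. Several Retailers

Suppose that several retailers each hold an RSFC contract without cumulative bounds, and each sees only its own past demands. Add convex costs on any nonnegative combinations of their final stocks, including the total. The individual paths then end in a common mixer, so the AARC is exact.

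Now let one order after the first period also see a demand of another retailer. That demand occurs in the total stock but not in the ordering retailer's own stock, while the retailer's own first demand occurs in both. By Lemma 7, exactness is lost. Sharing information cannot raise the optimal cost, but for some data the AARC fails to capture its full benefit.

### 4.3. Mean Cost

**Corollary 2.** *In a tree system with polyhedral convex costs, let each source take finitely many values. Let $\mathcal M$ be a nonempty polytope of tuples of marginal distributions, given by linear inequalities. Among policies of finite cost on $\Xi$, minimize the largest expected cost over all joint distributions with marginals in $\mathcal M$. Restricting to additive policies loses nothing, and the problem is a linear program of polynomial size.*

**Proof.** By linear programming duality, the worst-case mean of a finite cost function $C$ equals the minimum of $\max_{\mu\in\mathcal M}\mathbb E_\mu g$ over additive $g\ge C$. By Theorem 2, we may therefore minimize $\max_{\mu\in\mathcal M}\mathbb E_\mu\sum_ef_e$ over additive $v$ and additive $f_e\ge\varphi_e(A_ev)$. Each linear piece of a constraint bounds an additive function, whose maximum is a sum of one-dimensional maxima. Dualizing the maximum over $\mathcal M$ gives the program. □

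In particular, the corollary solves the RSFC problem with full information and no cumulative bounds when the demand distributions are known and finitely supported but their dependence is unknown.

## 5. Extensions and Future Research

Two related classifications remain open here. One restricts the costs, for example to linear costs with capacities. The other asks only for an optimal affine policy, with its cost evaluated exactly. Both classes contain all tree systems. Uncertain yield, which violates fixed recourse, is outside our model.

## 6. Summary

For box uncertainty and fixed recourse, tree systems are precisely the systems on which the AARC is exact for all separable polyhedral convex costs. Membership can be checked before any costs are specified. The basic flexible commitment model belongs to the class, as do some decentralized chains. A partly observed demand history, or a cumulative order bound from the third period onward, takes the model out of it.

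## Appendix

### A. Proof of Theorem 2

Use the unit rows to restrict each decision to a bounded interval containing its values under the given policy. This only strengthens the conclusion, and it ensures that the minima over decisions below are attained. We begin with two lemmas.

**Lemma 1.** *Let $\beta=(\beta_1,\dots,\beta_k)$ range over a finite product set, where the $\beta_i$ are groups of sources. Suppose that decision vectors $x(\beta)$ and $r_i(\beta)$ satisfy*

$$C_0(x)+\sum_iC_i(x,r_i,\beta_i)\le0\qquad\forall\beta,$$

*where all terms are proper, polyhedral, and convex in the decisions. Suppose that the coordinates of $x$ on which $C_i$ depends do not depend on $\beta_i$. Then the inequality can also be met with $x$ constant and each $r_i$ depending only on $\beta_i$, without any decision using a new source.*

**Proof.** Give the groups arbitrary independent distributions $P_i$. Put $\bar x=\mathbb Ex$, and let $\bar r_i(\beta_i)$ be the average of $r_i$ over the other groups. For each $\beta_i$, averaging over the other groups turns the coordinates of $x$ relevant to $C_i$ into those of $\bar x$. By Jensen's inequality, the new costs are finite everywhere and

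$$C_0(\bar x)+\sum_i\mathbb E_{P_i}C_i(\bar x,\bar r_i,\beta_i)\le0.$$

The left side is polyhedral convex in the restricted policy and jointly affine in $(P_1,\dots,P_k)$. The minimax theorem gives one restricted policy that works for all the $P_i$, including point masses. □

For the induction we allow arcs without a tail. Such an arc carries a given additive function of a group of finitely valued *signals*. Different tailless arcs have disjoint groups. The signals count as sources located at the head node, and the whole group is upstream of any form in which the arc occurs. An ordinary source is treated as a tailless arc with one signal.

**Lemma 2.** *The conclusion of Theorem 2 holds for a single node that satisfies (T1) and whose incoming arcs are tailless.*

**Proof.** A splitter with at most one signal is trivial, because every function is then additive. So consider a mixer or a monotone splitter. For a mixer, first change the signs of the inputs as in the definition.

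Order the values of each signal so that its contribution to its input is nondecreasing. Fix marginals $\mu$. Their comonotone coupling is supported on a maximal chain $\xi^0<\dots<\xi^N$, in which each step advances one signal by one position. Every function on this chain has a unique additive extension, whose increments are the increments along the chain.

For a splitter, let $\Phi$ be the total cost of an output vector. Let $u^0\le\dots\le u^N$ be the input values along the chain. We choose cost-minimizing output vectors $z^k$ recursively, starting from any minimizer $z^0$. If $u^k=u^{k-1}$, put $z^k=z^{k-1}$. Otherwise write $z=z^{k-1}$, and let $z+\Delta$ be optimal for $u^k$. Among the vectors $w\in W$ lying coordinatewise between $0$ and $\Delta$, take one of largest $\ell_1$ norm. Then $\Delta-w$ is a positive multiple of a minimal response. Separable convexity gives

$$\Phi(z+\Delta-w)+\Phi(z+w)\le\Phi(z)+\Phi(z+\Delta).$$

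Since $\Phi(z+w)\ge\Phi(z)$, the vector $z^k=z+\Delta-w$ is optimal. Because the splitter is monotone, each output moves in one direction along the chain. Extend the corresponding decisions additively.

For either kind of node, each output $z_e$ is now additive, and it is nondecreasing in all signals or nonincreasing in all signals. Thus $\varphi_e(z_e)$ is finite and supermodular. Let $f_e$ be its additive extension from the chain. Then $h=f_e-\varphi_e(z_e)$ is submodular and vanishes on the chain.

Take any $\xi$. Whenever $\xi\wedge\xi^k\ne\xi\wedge\xi^{k-1}$, we have $(\xi\wedge\xi^k)\vee\xi^{k-1}=\xi^k$. Submodularity then gives $h(\xi\wedge\xi^k)\ge h(\xi\wedge\xi^{k-1})$. Hence $h(\xi)\ge h(\xi^0)=0$, so $f_e$ is a valid bound.

On the chain $\sum_ef_e\le g$, and therefore $\mathbb E_\mu(\sum_ef_e-g)\le0$. The additive policies together with their additive bounds form a polyhedron that does not depend on $\mu$. By the minimax theorem, one of its points satisfies the last inequality for all $\mu$. This is (3). □

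**Proof of Theorem 2.** By (T3), Lemma 1 applies with the commitments as $x$ and one group for each tree. We may thus fix the commitments, divide $g$ among the trees, and treat each tree separately.

We prove by induction on the number of nodes that any policy respecting (T2) can be replaced as in (3), with every decision using only its upstream signals. By (T1), the resulting policy is admissible.

Choose a *root*, that is, a node with no incoming arc from another node. Let $\alpha$ be its signals. Its outgoing arcs $a_i$ lead to subtrees with signals $\beta_i$. Write $g=g_0(\alpha)+\sum_ig_i(\beta_i)$.

For a decision in subtree $i$, condition (T2) forbids either all signals outside that subtree or none of them. Call the decision *closed* in the first case and *open* in the second. Keep the closed decisions at their given rules, and define

$$F_i(t)=\min_{\text{open rules}}\ \max_{\beta_i}\big[\text{cost of subtree }i\text{ when }a_i=t\ \ -\ g_i(\beta_i)\big].$$

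Here the open rules are functions of $\beta_i$ that respect (T2). Each $F_i$ is polyhedral convex.

A root decision that occurs in $a_i$ does not depend on $\beta_i$. We can therefore apply Lemma 1 for each fixed $\alpha$. It gives root decisions that depend only on $\alpha$ and satisfy

$$\text{cost of the root's rows}+\sum_iF_i(a_i)\le g_0(\alpha).$$

Apply Lemma 2 to the root, with cost $F_i$ on the output $a_i$. We obtain additive root decisions, additive arc values $u_i(\alpha)$, additive bounds for the root's rows, and additive bounds $\gamma_i\ge F_i(u_i)$. The sum of all these bounds is at most $g_0$. The function $u_i$ uses only the upstream signals of $a_i$. After minimizing over the other signals, the same is true of $\gamma_i$.

Make $a_i$ a tailless arc carrying $u_i$. In subtree $i$, use the given closed rules and the open rules attaining $F_i(u_i(\alpha))$. This policy respects (T2), because open decisions may use signals located at the head of $a_i$. It costs at most $\gamma_i+g_i$. Apply the induction hypothesis to each subtree and add the bounds. □

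### B. Proof of Necessity in Theorem 1

Two variables are *adjacent* if they occur in a common row. Write $A^k$ for the column of variable $k$, and $E(Z)$ for the rows in which a variable of $Z$ occurs.

A source $s$ *drives* a decision $x$ if there is a path $s,x_1,\dots,x_l=x$ in which $x_1,\dots,x_l$ are decisions that see $s$. Let $D_x$ be the set of drivers of $x$. A set $Z$ of variables is *self-driven* if each of its decisions is driven along a path inside $Z$.

Exactness is preserved by rescaling variables or rows. It is also preserved by the following operations, each of which is a special choice of data.

- *Dropping* a row gives it zero cost.
- *Freezing* a variable fixes it at zero.
- *Wiring* a chordless path $k_0,\dots,k_l$, where $k_1,\dots,k_l$ are decisions, constrains one common row of each consecutive pair to be zero. If these rows contain no other unfrozen variable, each $k_i$ becomes a nonzero multiple of $k_0$ and is eliminated. We wire only when the eliminated decisions see the sources needed to satisfy the constraints.

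In Lemmas 3–7 the system is assumed to be exact.

A *response of the source $s$* is a vector $Av$ in which $v_s=1$, while $v$ vanishes on the other sources and on the decisions that do not see $s$. Given weights $\omega\ge0$, a response is *optimal* if it minimizes $\|z\|=\sum_e\omega_e|z_e|$. Two responses are *linked* if both are nonzero in some row of positive weight. A family of responses is *connected* if its graph of links is connected.

**Lemma 3.** *Let $z^s$, $s\in S'$, be a connected family of optimal responses of distinct sources. There are signs $\tau_s$, unique up to a common sign, such that the vectors $\tau_sz^s$ never have opposite signs in a row of positive weight. If a decision $x$ sees a source in $S'$, then $\|\sum_s\tau_sz^s+tA^x\|$ is minimized at $t=0$.*

**Proof.** Use the costs $\omega_e|\cdot|$. Let $d_s\in[-1,1]$ for $s\in S'$, and freeze the other sources.

An affine policy has row values $\zeta^0+\sum_sd_s\zeta^s$, where $\zeta^s$ is a response of $s$. Averaging $f_e$ over two suitable opposite vertices gives $f_e(0)\ge\omega_e\sum_s|\zeta^s_e|$. Hence $\mathrm{aarc}\ge N:=\sum_s\|z^s\|$.

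The policy with row values $\sum_sd_sz^s$ costs at most $N$. It costs exactly $N$ only at vertices where no cancellation occurs in a row of positive weight. Exactness forces such a vertex $\tau$ to exist, and connectedness leaves only $\pm\tau$.

If the last assertion failed, we could add $t\tau_\sigma d_\sigma$ to $x$, where $\sigma\in S'$ is seen by $x$. A small $t$ of the right sign lowers the cost at both $\tau$ and $-\tau$, while every other vertex stays below $N$. Then $\mathrm{opt}<N$, a contradiction. □

The next lemma supplies weights under which a connected family of optimal responses reaches every row.

**Lemma 4.** *Suppose that $V$ is connected and self-driven. Then there is a vector $m$ with no zero entries that is orthogonal to all decision columns, and there are responses $z^s$, one for each source, such that:*

*(i) each $z^s$ conforms to $m$ or to $-m$, and is optimal for the weights $|m|$;*

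*(ii) the family is connected, and its supports cover $E$.*

*Given a nonzero vector $c$ that vanishes on the unit rows, we can also require $m\cdot c\ne0$.*

**Proof.** It suffices to find positive weights $\omega$ and optimal responses satisfying (ii). To see this, put $m_e=\omega_e\operatorname{sign}(\sum_s\tau_sz^s_e)$. The function in Lemma 3 is then differentiable at $0$, so $m\cdot A^x=0$ for each decision $x$.

The unit rows show that $c$ is not in the span of the decision columns. A small perturbation of $m$ therefore achieves $m\cdot c\ne0$ while preserving signs and orthogonality. For the weights $|m|$, every response $\zeta$ of $s$ satisfies $\|\zeta\|\ge|m\cdot\zeta|=|m\cdot A^s|=\|z^s\|$. This gives (i).

We find the weights by induction on the number of decisions. If there are none, take unit weights and the columns of $A$.

Otherwise, list the decisions source by source in breadth-first order along drive paths, skipping repetitions. Let $y$ be the last one. The components $Z_1,\dots,Z_r$ of $V\setminus\{y\}$ are self-driven and adjacent to $y$. Number them so that $Z_1$ contains a driver of $y$. Apply the lemma to each component, obtaining vectors $m^j$ and responses $z^s$. Arrange that

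$$\theta=\sum_{e\in E(Z_1)}m^1_eA^y_e\ne0.$$

Use the weights $|m^1|$ on $E(Z_1)$ and $\eta|m^j|$ on $E(Z_j)$ for $j>1$. Give weight $\lambda$ to the unit row of $y$ and weight $\eta$ to the remaining rows.

The $z^s$ are optimal among responses with $v_y=0$, so they are optimal for large $\lambda$. Let $\lambda^*\ge0$ be the least value at which they are all optimal. Lemma 3, applied to the sources of $Z_1$, gives $|\theta|\le\lambda^*+C\eta$, where $C$ does not depend on $\eta$. Choose $\eta>0$ small enough that $\lambda^*>0$.

Optimal responses can always be chosen from a finite set that does not depend on the weights. By the minimality of $\lambda^*$, some source $s$ therefore has an optimal response $\zeta$ at $\lambda^*$ with $v_y\ne0$. This response is nonzero on every row that contains only $y$. It is also nonzero somewhere on each $E(Z_j)$: on a unit row if a variable of $Z_j$ is nonzero, and otherwise on a row shared with $y$.

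Replace $z^s$ by $(z^s+\zeta)/2$. Two optimal responses cannot have opposite signs in a row of positive weight, so the new support is the union of the two old ones. Now (ii) holds. □

**Lemma 5.** *Let $Z$ be connected and self-driven. Let $x\notin Z$ be a decision that is adjacent to $Z$ and is not driven by any source of $Z$. Then $x$ sees no source of $Z$.*

**Proof.** Freeze everything outside $Z\cup\{x\}$. Apply Lemma 4 to $Z$, taking $c$ to be the restriction of $A^x$ to $E(Z)$. Use the weights $|m|$ on $E(Z)$ and zero elsewhere.

Take any response of a source $s\in Z$, and set to zero the decisions that $s$ does not drive. Those that were nonzero share no row with $s$ or with a decision that $s$ drives. Each row is therefore unchanged or becomes zero. It follows that the $z^s$ remain optimal when $x$ is available.

If $x$ saw a source of $Z$, Lemma 3 would give $m\cdot c=0$, contrary to the choice of $m$. □

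Declare the undriven decisions to be commitments. The components of the remaining variables are self-driven, so Lemma 5 gives (T3) once each component is laid out as a tree. From now on, we may assume that $V$ is connected and self-driven.

For a decision $x$, put

$$K_x=D_x\cup\{\text{decisions }y:\ D_y\subseteq D_x\}.$$

A *branch* of $x$ is a component of $V\setminus K_x$ that is adjacent to $x$. Every branch is self-driven: each of its decisions has a driver outside $D_x$, and the drive paths from that source avoid $K_x$.

**Lemma 6.** *(a) If $Z$ is a branch of $x$, then no decision of $K_x$ adjacent to $Z$ sees a source of $Z$.*

*(b) If $Z$ is a branch of $x$, then the columns of $K_x$ have rank one on $E(Z)$. In particular, the variables of $K_x$ adjacent to $Z$ are pairwise adjacent.*

*(c) Along a shortest drive path $s=k_0,k_1,\dots,k_l$, we have $D_{k_1}\subseteq\dots\subseteq D_{k_l}$.*

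**Proof.** Part (a) follows from Lemma 5.

For (b), restrict all columns to $E(Z)$. Suppose that the column of some $k\in K_x$ is not a multiple of the column of $x$. If $k$ is a source, put $\sigma=k$ and use the trivial path. Otherwise take a shortest drive path from some $\sigma\in D_k$ to $k$.

Stop the path at its first variable $k'$ with a nonzero column. This happens before the path can enter $Z$. One of $x,k$ is a decision $x'$ whose column is independent of the column of $k'$. The decision $x'$ sees $\sigma$, and by (a) it sees no source of $Z$.

Freeze everything except $Z$, $x'$, and the stopped path. Wire the path. The wiring rows lie outside $E(Z)$ but may contain $x'$. Each path variable thus becomes a linear combination of $\sigma$ and $x'$, with a nonzero coefficient on $\sigma$. This is admissible because $x'$ now depends only on $\sigma$. In the reduced system, the column $a$ of $\sigma$ and the column $c$ of $x'$ are independent on $E(Z)$.

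Apply Lemma 4 to $Z$ and $c$, and give zero weight to the rows outside $E(Z)$. The responses $z^s$, $s\in Z$, remain optimal. Every response of $\sigma$ is nonzero on $E(Z)$: either it moves a decision of $Z$, which shows in a unit row, or it equals $a+tc$ there for some $t$. Adding an optimal response of $\sigma$ therefore keeps the family connected. The sum in Lemma 3 has the signs of $m$ or of $-m$ on $E(Z)$, so that lemma gives $m\cdot c=0$. This is a contradiction.

For (c), suppose that $k_{i-1}\notin K_{k_i}$. Take the largest $j<i$ with $k_j\in K_{k_i}$; it exists because $s\in K_{k_i}$. The variables $k_{j+1},\dots,k_{i-1}$ lie in a branch of $k_i$. By (b), $k_j$ is adjacent to $k_i$, which shortens the path. □

**Lemma 7.** *Let $X$ be a connected set of decisions that all see two sources $\sigma,\rho$, both adjacent to $X$. Then the columns of $\sigma$ and $\rho$ are proportional on $E(X)$. When all other variables are frozen, the splitter with input $\sigma$, decisions $X$, and outputs $E(X)$ is monotone.*

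**Proof.** Retain only $X,\sigma,\rho$. On $E(X)$, let $b,b'$ be the columns of $\sigma,\rho$, and let $W$ be the span of the decision columns.

*Claim.* If $z\in b+W$ is optimal for positive weights $\omega$, and $z'\in b'+W$ is minimal, then the products $z_ez'_e$ do not take both signs.

Suppose that they do. Let $d_\sigma,d_\rho\in[0,1]$. Give row $e$ the cost $\omega_e$ times the distance to the segment between $0$ and $z'_e$. Consider the policy with row values $d_\sigma z+d_\rho z'$. It costs zero when $d_\sigma=0$. At each of the other two vertices, row $e$ costs at most $\omega_e|z_e|$. This bound is strict at $(1,0)$ for a row with a positive product, and at $(1,1)$ for a row with a negative product. Both vertices therefore cost at most some $\kappa<\|z\|$. Add the cost $-\kappa d_\sigma$ on the unit row of $\sigma$. Then $\mathrm{opt}\le0$.

By exactness, some affine policy has affine bounds $f_e\ge0$ with $\sum_{e\in E(X)}f_e\le\kappa d_\sigma$. Thus $f_e=\eta_ed_\sigma$, where $\sum_e\eta_e\le\kappa$. At $(0,0)$ and $(0,1)$, the row values of this policy lie in the segments. Since $z'$ is minimal, they equal $0$ and $z'$, respectively. Its other two vertex values are then $\zeta$ and $\zeta+z'$ for some $\zeta\in b+W$. One of $\zeta_e$ and $\zeta_e+z'_e$ is at distance $|\zeta_e|$ from the segment. Hence $\kappa\ge\|\zeta\|\ge\|z\|$. This contradiction proves the claim.

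Suppose that $b,b'$ are not proportional. Take a shortest path, alternating between rows and decisions of $X$, that joins two rows whose pairs $(b_e,b'_e)$ are independent. The interior rows have zero pairs. Freeze the other decisions and wire the interior rows. Retain the two end rows and the unit row of the one remaining decision. After scaling,

$$W=\mathbb R\mathbf 1,\qquad b=(0,\alpha,\beta),\qquad b'=(0,\alpha',\beta'),$$

with $b,b'$ independent.

A threshold between consecutive values of $b$ divides the three rows into two nonempty classes, and the same is true for $b'$. We can choose thresholds $t,t'$ that give different partitions. Indeed, a vector with three distinct entries offers two partitions, and two two-valued vectors with the same partition would be proportional. Each of $b-t\mathbf 1$ and $b'-t'\mathbf 1$ has entries of both signs and none equal to zero. Each is therefore minimal, and optimal for suitable positive weights. Their products take both signs, contrary to the claim.

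Finally, Lemma 4 applied to $X\cup\{\sigma\}$ gives $z\in b+W$ with full support that is optimal for positive weights, and hence minimal. Let $\zeta\in b+W$ be minimal. A nonzero multiple of $\zeta$ is minimal in $b'+W$, so by the claim $\zeta$ conforms to $z$ or to $-z$. In the second case, $z-\zeta$ would be a nonzero vector of $W$ conforming to $z$. Thus every minimal response conforms to $z$. □

**Lemma 8.** *Consider three sources $\rho,\sigma,s$, a decision $x$ that sees only $\rho,\sigma$, and a decision $y$ that sees only $\sigma,s$. If all five occur in one row, the system is not exact.*

**Proof.** Denote the values of the variables by their names, and rescale so that the row is $h=\rho+\sigma+s-x-y$. Use the box $[0,1]^3$, the constraints $0\le x,y,h\le1$, and the cost $y-x$.

The policy $x=\rho+\sigma-\rho\sigma$, $y=\sigma s$ gives $h=\sigma\rho+(1-\sigma)s$. It is feasible and has $y\le x$, so $\mathrm{opt}\le0$.

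A feasible affine policy has $x=y=0$ at the origin and $x=y=1$ at $(1,1,1)$. Hence $x=a\sigma+(1-a)\rho$ and $y=b\sigma+(1-b)s$. Requiring $y\le x$ at $(\rho,\sigma,s)=(0,0,1)$ and $(0,1,0)$ gives $a\ge b\ge1$. But $h\ge0$ at $(0,1,0)$ gives $a+b\le1$. Thus $\mathrm{aarc}>0$. □

**Proof of Theorem 1 (Continued).** We show, by induction on the number of decisions, that an exact, connected, self-driven system has a layout on one tree with the following properties.

- **(P1)** The upstream set of the splitter containing $x$ is $D_x$. The splitter is monotone if $|D_x|\ge2$.
- **(P2)** If $x$ occurs in an outgoing arc of its splitter, the variables on the head side form a connected set that is adjacent to $x$ and disjoint from $K_x$.

Property (P1) implies (T1). Property (P2) and Lemma 6(a) imply (T2). If there are no decisions, Lemma 4 shows that the system is a single mixer.

Otherwise, choose an inclusion-minimal driver set $D$. Let $X$ be a component of the set of decisions whose driver set is $D$. All $x\in X$ have the same set $K_x=K$. Let $Z_1,\dots,Z_r$ be their branches, and put $Y=X\cup Z_1\cup\dots\cup Z_r$.

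*Step 1: $X$ is a splitter.* By Lemma 6(c) and the minimality of $D$, all decisions on a shortest drive path into $X$ belong to $X$. Every source in $D$ is therefore adjacent to $X$. By Lemma 6(b), a variable of $K$ adjacent to some $Z_i$ belongs to $X$ or is adjacent to $X$. Hence the only neighbors of $Y$ outside $Y$ are the sources in $D$.

By Lemma 7, these sources enter $E(X)$ only through one form $u=\sum_{\sigma\in D}\kappa_\sigma d_\sigma$, with all $\kappa_\sigma\ne0$. By Lemma 6(b), the variables of $K$ enter $E(Z_i)$ only through one form $u_i$. This form contains a decision of $X$, so it is a combination of $u$ and the decisions of $X$.

Take $u$ as the incoming arc of a splitter with decisions $X$. Its outputs are the $u_i$ and the rows of $E(X)$ that lie outside all $E(Z_i)$. When the branches are frozen, the rows of $E(X)$ are exactly these outputs, up to repetition and scaling. By Lemma 7, the splitter is monotone if $|D|\ge2$.

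*Step 2: a decision of $Z_i$ driven by some $\sigma\in D$ is driven by all of $D$.* Take a shortest drive path from $\sigma$. If it meets $X$, the assertion follows from Lemma 6(c). Otherwise its first decision $y$ lies in $Z_i$, and by the same lemma it suffices to treat $y$.

A row $e$ shared by $\sigma$ and $y$ contains $u_i$. It therefore contains all of $D$ and some $x\in X$. It remains to show that $y$ sees all of $D$. Suppose that it does not see $\rho\in D$.

Take a shortest drive path $s=k_0,\dots,k_l=y$ from a source $s\in Z_i$. This path lies in $Z_i$, and by Lemma 6(c) it lies in $K_y$. The source $\rho$ lies in a branch of $y$. No $k_j$ with $j\le l-2$ is adjacent to $y$, so by Lemma 6(b) none is adjacent to $\rho$. The rows joining $k_0,\dots,k_{l-1}$ therefore contain neither $y$ nor $u_i$.

Freeze everything except this path and $\rho,\sigma,x$. Wire $k_0,\dots,k_{l-1}$. Now $s$ is adjacent to $y$, and Lemma 7 applied to $\{y\},\sigma,s$ shows that $s$ occurs in $e$. By Lemma 6(a), $x$ does not see $s$. This contradicts Lemma 8.

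*Step 3: smaller systems.* Let $R$ be the system on $V\setminus Y$ whose rows are those outside $E(Y)$, together with the row $u$. It is obtained by freezing $Y$ and dropping rows, so it is exact. It is connected, and its adjacencies and driver sets are unchanged.

Fix $\sigma\in D$. Let $B_i$ be the system on $Z_i\cup\{\sigma\}$ whose rows are the unit row of $\sigma$ and the rows $E(Z_i)$, with $u_i$ replaced by $\sigma$. To obtain it, wire a shortest path from $\sigma$ through $X$ to a variable adjacent to $Z_i$, and freeze everything else outside $Z_i$. Hence $B_i$ is exact, connected, and self-driven. By Step 2, its driver sets are the original ones with $D$ replaced by $\sigma$.

*Step 4: assembly.* Apply the induction hypothesis to $R$ and to each $B_i$. Turn the row $u$ of $R$ into an arc to the new splitter. In the layout of $B_i$, replace the source $\sigma$ by the incoming arc $u_i$ and discard its unit row. The result is a layout of the whole system. It satisfies (P1) by Steps 1 and 3.

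Property (P2) holds for the arcs $u_i$, whose head sides are the sets $Z_i$. It is vacuous for $u$, in which no decision occurs.

Next, consider an arc of $R$ as in (P2), with decision $x$ and head-side variables $H$. Nothing changes unless the row $u$ lies on the head side. In that case, $u$ is a multiple of the arc's form plus a form in $H$. The multiple is zero because $x$ does not occur in $u$. Hence $D\subseteq H$, and so $D\cap D_x=\varnothing$. The new head side $H\cup Y$ is connected. It avoids $K_x$, because $D_x$ avoids $D\cup Y$ and each decision of $Y$ has a driver in $D\cup Y$.

Finally, consider an arc of $B_i$, with decision $x$ and head-side variables $H$. Nothing changes unless $\sigma\in H$. In that case $D_x\subseteq Z_i$, and hence $K_x\subseteq Z_i$. The new head side is obtained by replacing $\sigma$ with $V\setminus Z_i$. This set is connected, because $V$ is connected and the neighbors of $Z_i$ are pairwise adjacent. It is also adjacent to every former neighbor of $\sigma$. Thus (P2) holds. □

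### C. Proof of Proposition 1

We use the following published facts.

1. Consider a real affine hyperplane arrangement whose normals span the space. Its number of bounded regions equals the beta invariant of the matroid of its homogenized forms together with the form at infinity (Zaslavsky 1975).
2. A matroid with at least two elements has beta invariant 1 if and only if it is the cycle matroid of a series-parallel network (Brylawski 1971). This class is closed under duality, and membership can be tested by repeated series and parallel reductions (see Oxley 2011).
3. A real representation of such a matroid is unique up to linear maps and scaling (Brylawski and Lucas 1976).
4. In a series-parallel network, all simple paths from one end of a given edge to its other end that use another given edge traverse it in the same direction (Duffin 1965).

Suppose that the system is exact, and consider a splitter from Step 1 with $|D|\ge2$. The equations "output $=0$" define an arrangement in the space of its responses. A region is bounded precisely when its points are minimal. By the proof of Lemma 7, there is exactly one such region. By Facts 1 and 2, the incoming arc and the outputs form a series-parallel matroid.

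Conversely, suppose that this matroid is series-parallel. By Facts 2 and 3, the responses are, after scaling, the unit flows through a series-parallel network. Minimal responses are acyclic flows and decompose into paths. By Fact 4, the splitter is monotone.

Now run the construction of §B. At each step, check the rank, adjacency, and driver assertions. Check the sign condition of each mixer by two-coloring, and apply the series-parallel test to each splitter with at least two upstream sources. At the end, check the information conditions in (T1)–(T3). An exact system passes all these checks, and a system that passes them is a tree system.

Each nontrivial step uses up a nonempty set $X$ of decisions, so there are polynomially many subsystems. Up to scaling and unit rows, their matrices are submatrices of $A$. Every check reduces to graph search or rational linear algebra. □
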